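\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}

\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\pb}{pb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
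\newcommand{\cU}{\mathcal{U}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rng}[2]{[\![#1,#2]\!]}

\begin{document}

\title{A Tutte--Berge bound for positive spanning sets\\
and its consequences for undirected ears}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every positive spanning set (PSS) of $\R^n$ contains a positive basis with at
most $2n$ elements. We ask what can be said about its smallest positive basis
when the vectors are only known up to sign. We prove that this basis has
between $2\beta$ and $n+\beta$ elements, where $\beta$ is a sign-invariant
parameter resembling the Tutte--Berge formula. The upper bound is an equality
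when all minimal positive dependences involve at most three vectors. We deduce
a block structure for the PSSs whose positive bases are all large. We also
show that an ear decomposition that ignores signs, with ears of lengths
$q_1,\dots,q_t$, forces a PSS to contain a positive basis of size at most
$n+\sum_i\lfloor q_i/2\rfloor$. This is best possible for all lengths
$q_i\ge2$, already for digraphs. For rational data, such a basis can be
computed from the decomposition in polynomial time.
\end{abstract}

\paragraph{Keywords}
Positive spanning sets; Positive bases; Steinitz's theorem; Ear decomposition;
Strongly connected digraphs; Tutte--Berge formula.

\paragraph{2020 Mathematics Subject Classification}
05B35; 05C20; 15A21; 52A35.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

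All linear bases contained in a spanning family of vectors have the same size,
and that size is unaffected when some vectors are replaced by their opposites.
Both properties are lost when only nonnegative combinations are allowed. A
positive spanning set (PSS) of $\R^n$ may contain positive bases of several
sizes between $n+1$ and $2n$~\cite{Steinitz,Davis}, and the least of these
sizes depends on the signs.

The structure of an individual positive basis has been studied since the work
of Reay~\cite{Reay} and Shephard~\cite{Shephard}. Recently, Cornaz, Kerleau and
Royer~\cite{CKR} treated PSSs as a generalization of strongly connected
digraphs. They obtained an ear decomposition for PSSs, and used it to describe
the positive bases of sizes $2n-1$ and $n+2$. In their correspondence, a
smallest positive basis within a PSS becomes a smallest strongly connected
spanning subdigraph. Such subdigraphs have been investigated both from an
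extremal~\cite{BT} and from an algorithmic
viewpoint~\cite{KRY95,KRY96,Vetta,BDK,HY}.

A strongly connected digraph also has a second kind of ear decomposition,
namely that of its underlying undirected graph. Frank~\cite{Frank} showed how
to minimize the number of even ears in the undirected setting, and Cheriyan,
Seb\H{o} and Szigeti~\cite{CSS} used this number to bound the size of
$2$-edge-connected spanning subgraphs. Undirected ears have also been studied
in matroids~\cite{SS,BBN}. We are not aware of any work using them to bound the
number of directed ears from above. This raises the following question:
\emph{how much do the columns of a PSS, known only up to sign, tell us about
its smallest positive basis?}

In this paper, we answer this question through a parameter $\beta(\mD)$ that
only depends on the ranks of the sets of columns of $\mD$. Writing $\pb(\mD)$
for the size of a smallest positive basis contained in a PSS $\mD$ of $\R^n$,
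we prove that
\[
  2\beta(\mD)\;\le\;\pb(\mD)\;\le\;n+\beta(\mD),
\]
and that changing one sign can move $\pb(\mD)$ from one end of this interval to
the other. The upper bound is our main result. It extends the equality case of
Steinitz's bound $2n$ to a structural statement at every distance from $2n$,
and it implies a sharp bound in terms of undirected ears. The shape of the
parameter is borrowed from the Tutte--Berge formula~\cite{Berge} and from
Lov\'asz's formula for matroid parity~\cite{Lov80}, although our proof uses
neither result.

Section~\ref{sec:pss} gathers the facts we need on PSSs and digraphs. The
parameter $\beta$ is introduced in Section~\ref{sec:beta}, and the main theorem
is proved in Section~\ref{sec:main}. Its structural and algorithmic
consequences, together with extremal examples, are given in
Section~\ref{sec:apps}.

\paragraph{Notations}
The letter $\mD$ always denotes a real matrix with $n$ rows and rank $n$. Its
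columns $\vd_e$ are indexed by a finite set $\cE$, and may be zero or repeated.
We allow $n=0$, in which case the empty family is considered to span the space,
both linearly and positively. For $\cS\subset\cE$, the submatrix with columns
indexed by $\cS$ is $\mD_\cS$. The all-ones vector is $\one$, and $\rng{a}{b}$
is the set of integers from $a$ to $b$. Parts of a partition may be empty unless
stated otherwise. Digraphs have no loops but may have parallel arcs, and every
arc yields its own edge in the underlying graph.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Positive spanning sets and digraphs}
\label{sec:pss}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We begin with the objects under study, using the matrix terminology
of~\cite{CKR}.

\begin{definition}[PSS, positive basis and circuit]
The matrix $\mD$ is a \emph{positive spanning set} of $\R^n$ if every vector of
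$\R^n$ is a nonnegative combination of its columns. It is a \emph{positive
basis} if, in addition, no column can be removed without losing this property.
For a PSS $\mD$, we let $\pb(\mD)$ be the least size of a set $\cS$ such that
$\mD_\cS$ is a PSS of $\R^n$.

A \emph{circuit} of $\mD$ is an inclusion-wise minimal set among the supports
of nonzero nonnegative vectors of $\ker\mD$. A nonnegative vector of $\ker\mD$
with such a support is a \emph{circuit vector}.
\end{definition}

The following facts are classical, see for instance~\cite{Davis,CKR}.

\begin{proposition}
\label{prop:classical}
\begin{enumerate}[(i)]
\item The rank-$n$ matrix $\mD$ is a PSS if and only if $\ker\mD$ contains a
positive vector.
\item If $\cC$ is a circuit, then $\spann(\mD_\cC)$ has dimension $|\cC|-1$ and
is positively spanned by $\mD_\cC$.
\item Every nonnegative vector of $\ker\mD$ is a sum of at most $|\cE|$ circuit
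vectors.
\end{enumerate}
\end{proposition}

If $\mD$ is a PSS, then every vector of $\ker\mD$ is a difference of two
positive vectors of $\ker\mD$. Hence every index lies in a circuit, and
\emph{the circuit vectors linearly span $\ker\mD$}.

We will build positive bases by contracting circuits, as Khuller, Raghavachari
and Young~\cite{KRY95} do in digraphs. Given a circuit $\cC$, let $\mD/\cC$ be
the matrix formed by the images of the columns $\vd_e$, $e\notin\cC$, in the
quotient space $\R^n/\spann(\mD_\cC)$. If $\mD$ is a PSS, then so is $\mD/\cC$.
By Proposition~\ref{prop:classical}(ii), adding $\cC$ to a set of columns that
positively spans the quotient yields a PSS of $\R^n$. Therefore
\begin{equation}
\label{eq:contract}
  \pb(\mD)\;\le\;\pb(\mD/\cC)+\dim\spann(\mD_\cC)+1.
\end{equation}

Finally, let $G=(V,A)$ be a connected digraph with $|V|=n+1$. Associate the
vector $\mathbf{e}_v-\mathbf{e}_u\in\R^V$ with each arc $(u,v)$. Writing these
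vectors in the basis given by a spanning tree produces a \emph{network matrix}
of $G$. A set of columns of this matrix is a PSS of $\R^n$ exactly when the
corresponding arcs form a strongly connected spanning
subdigraph~\cite[Theorem 3.1]{CKR}. For a strongly connected $G$, we thus write
$\pb(G)$ for the least number of arcs in such a subdigraph.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The splitting number}
\label{sec:beta}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section does not involve positivity. We first define our parameter and
interpret it through block forms, then we establish two inequalities.

\subsection{Definition and bordered forms}

For $\cS\subset\cE$, let
\[
  \YY(\cS):=\{\vy\in\R^n:\ \vy^\top\vd_e=0\ \text{for all } e\notin\cS\},
  \qquad \delta(\cS):=\dim\YY(\cS).
\]
Thus $\delta(\cS)$ is the rank lost by deleting the columns in $\cS$. Removing
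one index from $\cS$ decreases $\delta(\cS)$ by $0$ or $1$.

\begin{definition}[Splitting number]
\label{def:beta}
For $\cS\subset\cE$, we set
\[
  \beta(\cS):=\max\ \sum_j\left\lceil\frac{\delta(\cS_j)}{2}\right\rceil
  \qquad\text{and}\qquad
  \nu(\cS):=\delta(\cS)-\beta(\cS),
\]
where the maximum is over all partitions $\{\cS_j\}$ of $\cS$. A partition
reaching the maximum is called \emph{optimal}. The \emph{splitting number} of
$\mD$ is $\beta(\mD):=\beta(\cE)$, and we write
$\nu(\mD):=\nu(\cE)=n-\beta(\mD)$.
\end{definition}

The function $\beta$ is nondecreasing under inclusion, and
$n/2\le\beta(\mD)\le n$. It is unchanged when columns are multiplied by nonzero
scalars. For a network matrix of $G=(V,A)$, we have
$\delta(\cS)=\kappa(G-\cS)-1$, where $\kappa$ counts the components of the
underlying graph. The splitting number is then the maximum of
$\sum_j\lfloor\kappa(G-A_j)/2\rfloor$ over all partitions $\{A_j\}$ of $A$.

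Two observations will be used repeatedly. First, the map
$\vy\mapsto\vy^\top\mD$ is injective, and it sends $\YY(\cS)$ to vectors
supported in $\cS$. Consequently, if the sets $\cS_j$ are disjoint, the spaces
$\YY(\cS_j)$ are in direct sum, and for every $\cA\subset\cE$,
\begin{equation}
\label{eq:direct}
  \Bigl(\bigoplus_j\YY(\cS_j)\Bigr)\cap\YY(\cA)=\bigoplus_j\YY(\cS_j\cap\cA).
\end{equation}
Secondly, the linear forms on $\R^n/\spann(\mD_\cC)$ are given by the vectors of
$\YY(\cE\setminus\cC)$. Hence, \emph{on subsets of $\cE\setminus\cC$, the
functions $\delta$, $\beta$ and $\nu$ are the same for $\mD/\cC$ as for $\mD$}.

As in~\cite{CKR}, we write $\mD\equiv\mD'$ when $\mD'$ is obtained from $\mD$ by
a change of basis, a permutation of the columns and a positive rescaling of the
columns.

\begin{definition}[Bordered form]
A \emph{bordered form} of $\mD$ is an equivalence
\[
  \mD\;\equiv\;
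  \begin{bmatrix}
    \mathbf{X}_1&\cdots&\mathbf{X}_c\\
    \mathbf{A}_1&&\zero\\
    &\ddots&\\
    \zero&&\mathbf{A}_c
  \end{bmatrix}.
\]
If the \emph{border} $[\mathbf{X}_1\cdots\mathbf{X}_c]$ has $k\ge0$ rows and the
block $\mathbf{A}_j$ has $n_j\ge0$ rows, the \emph{cost} of this form is
$k+\sum_j\lfloor n_j/2\rfloor$.
\end{definition}

\begin{proposition}
\label{prop:bordered}
The least cost of a bordered form of $\mD$ is $\nu(\mD)$.
\end{proposition}
\begin{proof}
The cost of a bordered form equals $n-\sum_j\lceil n_j/2\rceil$. The column
sets $\cS_j$ of its blocks partition $\cE$ and satisfy $\delta(\cS_j)\ge n_j$,
so the cost is at least $\nu(\mD)$. Conversely, take an optimal partition
$\{\cS_j\}$ of $\cE$ and a basis of each $\YY(\cS_j)$, and complete their union
to a basis of $\R^n$. As $\vy$ ranges over this basis, the rows $\vy^\top\mD$
give a bordered form with $n_j=\delta(\cS_j)$.
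\end{proof}

\subsection{Unsigned ears and superadditivity}

We now define ears without regard to signs. It is convenient not to require any
minimality from them.

\begin{definition}[Unsigned ear decomposition]
\label{def:ears}
An \emph{unsigned ear decomposition} of $\mD$ is a sequence $\cP_1,\dots,\cP_t$
of disjoint nonempty subsets of $\cE$, called \emph{ears}, such that
\begin{enumerate}[(i)]
\item the columns in $\cP_1\cup\dots\cup\cP_t$ span $\R^n$;
\item for every $i$, some linear combination of the columns in $\cP_i$ with all
coefficients nonzero lies in the span of the columns in
$\cP_1\cup\dots\cup\cP_{i-1}$.
\end{enumerate}
The \emph{length} of $\cP_i$ is $|\cP_i|$, and the \emph{weight} of the
decomposition is $\sum_i\lfloor|\cP_i|/2\rfloor$.
\end{definition}

\begin{example}
\label{ex:ears}
An ear decomposition of the graph underlying a digraph is an unsigned ear
decomposition of its network matrices. Likewise, a positive basis whose critical
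structure~\cite[Section 5.2]{CKR} has blocks of $n_1,\dots,n_s$ rows has an
unsigned ear decomposition with lengths $n_1+1,\dots,n_s+1$.
\end{example}

\begin{proposition}
\label{prop:ears}
Every unsigned ear decomposition of $\mD$ has weight at least $\beta(\mD)$.
\end{proposition}
\begin{proof}
Let $\mathcal{R}_i=\cE\setminus(\cP_1\cup\dots\cup\cP_i)$, so that
$\mathcal{R}_0=\cE$ and $\beta(\mathcal{R}_t)=0$. Consider
$\cS\subset\mathcal{R}_{i-1}$ with $q=|\cS\cap\cP_i|\ge1$. Any
$\vy\in\YY(\cS)$ is orthogonal to the columns of the earlier ears. By
Definition~\ref{def:ears}(ii), the $q$ numbers $\vy^\top\vd_e$ with
$e\in\cS\cap\cP_i$ then satisfy a nontrivial linear relation that does not depend
on $\vy$. Thus $\delta(\cS)\le\delta(\cS\setminus\cP_i)+q-1$, and so
\[
  \lceil\delta(\cS)/2\rceil\le
  \lceil\delta(\cS\setminus\cP_i)/2\rceil+\lfloor q/2\rfloor.
\]
The last inequality also holds for $q=0$. Summing it over an optimal partition
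of $\mathcal{R}_{i-1}$ gives
$\beta(\mathcal{R}_{i-1})\le\beta(\mathcal{R}_i)+\lfloor|\cP_i|/2\rfloor$, and
the result follows.
\end{proof}

The next lemma will allow us to merge parts of a partition during an induction.

\begin{lemma}
\label{lem:super}
If $\cA,\cB\subset\cE$ are disjoint, then
$\nu(\cA\cup\cB)\ge\nu(\cA)+\nu(\cB)$.
\end{lemma}
\begin{proof}
Let $k=\delta(\cA\cup\cB)-\delta(\cA)-\delta(\cB)\ge0$. We must show that
$\beta(\cA\cup\cB)\le\beta(\cA)+\beta(\cB)+k$. Take an optimal partition
$\{\cS_j\}$ of $\cA\cup\cB$, and set $\cA_j=\cS_j\cap\cA$ and
$\cB_j=\cS_j\cap\cB$. Let $\cJ$ be the set of indices $j$ such that
$\delta(\cS_j)>\delta(\cA_j)+\delta(\cB_j)$. For $j\notin\cJ$, we have
\begin{equation}
\label{eq:super1}
  \lceil\delta(\cA_j)/2\rceil+\lceil\delta(\cB_j)/2\rceil
  \ge\lceil\delta(\cS_j)/2\rceil.
\end{equation}
We merge the other pieces into $\cA'=\bigcup_{j\in\cJ}\cA_j$ and
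$\cB'=\bigcup_{j\in\cJ}\cB_j$, and we consider
\[
  \mathbb{M}=\Bigl(\bigoplus_{j\in\cJ}\YY(\cS_j)\Bigr)\cap
  \bigl(\YY(\cA)\oplus\YY(\cB)\bigr).
\]
Since $\YY(\cA)\oplus\YY(\cB)$ has codimension $k$ in $\YY(\cA\cup\cB)$, we have
$\dim\mathbb{M}\ge\sum_{j\in\cJ}\delta(\cS_j)-k$. Project $\mathbb{M}$ to
$\YY(\cA)$ along $\YY(\cB)$. By~\eqref{eq:direct}, the image lies in $\YY(\cA')$
and the kernel is $\bigoplus_{j\in\cJ}\YY(\cB_j)$. Hence
\[
  \delta(\cA')\ge\sum_{j\in\cJ}\bigl(\delta(\cS_j)-\delta(\cB_j)\bigr)-k.
\]
Adding the symmetric inequality for $\cB'$ and using the definition of $\cJ$, we
get $\delta(\cA')+\delta(\cB')\ge\sum_{j\in\cJ}(\delta(\cS_j)+1)-2k$. Therefore
\begin{equation}
\label{eq:super2}
  \lceil\delta(\cA')/2\rceil+\lceil\delta(\cB')/2\rceil
  \ge\sum_{j\in\cJ}\lceil\delta(\cS_j)/2\rceil-k.
\end{equation}
The set $\cA'$ and the sets $\cA_j$ with $j\notin\cJ$ partition $\cA$, and
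similarly for $\cB$. Adding~\eqref{eq:super2} to the
inequalities~\eqref{eq:super1} completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Tutte--Berge bound for positive spanning sets}
\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In view of~\eqref{eq:contract}, we would like to reach dimension zero by
contracting at most $\beta(\mD)$ circuits. The choice of these circuits will be
guided by the partial sums of a null vector along a partition, which we study
first.

\subsection{Partial sums of null vectors}

\begin{definition}[Border space and partial sums]
Let $\cE_0,\dots,\cE_c$ be a partition of $\cE$. Its \emph{border space} $\KK$
and the \emph{partial sums} of a vector $\vx\in\ker\mD$ are defined by
\[
  \KK:=\Bigl(\bigoplus_{i=0}^c\YY(\cE_i)\Bigr)^{\perp}
  \qquad\text{and}\qquad
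  \vw_i(\vx):=\sum_{e\in\cE_i}x_e\vd_e,\quad i\in\rng{0}{c}.
\]
\end{definition}

The partial sums add up to zero, and \emph{they all belong to $\KK$}. Indeed, a
vector $\vy\in\YY(\cE_j)$ is orthogonal to $\vw_i(\vx)$ for every $i\ne j$, hence
also for $i=j$.

The following lemma gives a Hall-type condition under which the partial sums
span $\KK$. It is a form of Lov\'asz's theorem on sections of a family of
subspaces by a generic hyperplane~\cite{Lov77}, and we include a direct proof.
We write $\cE_\cI=\bigcup_{i\in\cI}\cE_i$.

\begin{lemma}
\label{lem:hall}
Suppose that every nonempty $\cI\subset\rng{0}{c}$ satisfies
\begin{equation}
\label{eq:hall}
  \delta(\cE_\cI)\le\sum_{i\in\cI}\delta(\cE_i)+|\cI|-1.
\end{equation}
Then there is $\vx\in\ker\mD$ such that $\vw_1(\vx),\dots,\vw_c(\vx)$ span $\KK$.
\end{lemma}
\begin{proof}
For $\vx\in\ker\mD$ and $\cI\ne\emptyset$, consider the linear map
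\[
  T_\cI(\vx):\YY(\cE_\cI)\to\R^\cI,\qquad
  \vy\mapsto\bigl(\vy^\top\vw_i(\vx)\bigr)_{i\in\cI}.
\]
It depends linearly on $\vx$, so its rank is maximal outside the zero set of some
nonzero polynomial on $\ker\mD$. We can thus fix $\vx$ for which all these ranks
are maximal. We claim that
\begin{equation}
\label{eq:kernel}
  \ker T_\cI(\vx)=\bigoplus_{i\in\cI}\YY(\cE_i)\qquad\text{for every }
  \cI\ne\emptyset.
\end{equation}
For $\cI=\rng{0}{c}$, this says that the partial sums span $\KK$. The lemma
follows, since $\vw_0(\vx)$ is a combination of the others.

The right-hand side of~\eqref{eq:kernel} is always contained in the left-hand
side. Suppose that the inclusion is strict for some $\cI$, chosen minimal, and
let $\vy$ lie in the kernel but not in the direct sum. Consider the subspace
\[
  \mathbb{U}=\{T_\cI(\vz)\vy:\ \vz\in\ker\mD\}\subset\R^\cI.
\]
It is contained in the image of $T_\cI(\vx)$. Indeed,
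$T_\cI(\vx+\varepsilon\vz)$ maps $\vy/\varepsilon$ to $T_\cI(\vz)\vy$. If the
latter vector were outside the image of $T_\cI(\vx)$, then
$T_\cI(\vx+\varepsilon\vz)$ would have larger rank than $T_\cI(\vx)$ for small
$\varepsilon>0$.

Now let $(\lambda_i)_{i\in\cI}$ be orthogonal to $\mathbb{U}$. Form the vector of
$\R^\cE$ whose entry of index $e$ is $\lambda_i\vy^\top\vd_e$ if $e\in\cE_i$ with
$i\in\cI$, and zero otherwise. It is orthogonal to $\ker\mD$, so it equals
$\mD^\top\vy'$ for some $\vy'\in\R^n$. Assume that $\lambda_a\ne\lambda_b$ for
some $a,b\in\cI$. The vector $\vy'-\lambda_a\vy$ lies in
$\YY(\cE_{\cI\setminus\{a\}})$, and its inner product with $\vw_i(\vx)$ is
$(\lambda_i-\lambda_a)\vy^\top\vw_i(\vx)=0$ for $i\in\cI$. By minimality of
$\cI$, it belongs to $\bigoplus_{i\in\cI}\YY(\cE_i)$. The same holds for
$\vy'-\lambda_b\vy$, and thus for $\vy$, a contradiction.

Hence only constant vectors are orthogonal to $\mathbb{U}$, and $T_\cI(\vx)$ has
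rank at least $|\cI|-1$. Its kernel has dimension at least
$\sum_{i\in\cI}\delta(\cE_i)+1$. Together, these two bounds
contradict~\eqref{eq:hall}.
\end{proof}

\subsection{The main theorem}

Call a set $\cS\subset\cE$ \emph{tight} if $\beta(\cS')<\beta(\cS)$ for every
proper subset $\cS'$ of $\cS$. The statement below is designed for induction.
Its case $c=0$ is the bound we are after.

\begin{proposition}
\label{prop:induction}
Let $\mD$ be a PSS of $\R^n$, and let $\cE_0,\dots,\cE_c$ be a partition of $\cE$
in which $\cE_1,\dots,\cE_c$ are tight. Let $\vx\in\ker\mD$ and let $r$ be the
dimension of $\spann(\vw_1(\vx),\dots,\vw_c(\vx))$. Then
\[
  2n-\pb(\mD)\;\ge\;r+\sum_{i=0}^c\nu(\cE_i).
\]
\end{proposition}
\begin{proof}
We use induction on $n$. Both sides vanish for $n=0$, so let $n\ge1$.

\paragraph{Suppose first that $r>0$.}
Select $r$ indices in $\rng{1}{c}$ with independent partial sums, and merge all
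other parts into $\cE_0$. By Lemma~\ref{lem:super}, this does not decrease the
right-hand side. We may thus assume that $r=c$.

The map $\vw_1$ is linear, and $\vx$ is a linear combination of circuit vectors.
Hence some circuit vector $\vz$ satisfies
\begin{equation}
\label{eq:choice}
  \vw_1(\vz)\notin\spann(\vw_2(\vx),\dots,\vw_c(\vx)).
\end{equation}
Let $\cC$ be its support, let $\LL=\spann(\mD_\cC)$ and $\ell=\dim\LL$, and let
$\cJ$ be the set of $i\in\rng{1}{c}$ such that $\cE_i$ meets $\cC$. Since
$\vw_1(\vz)\ne\zero$, we have $1\in\cJ$ and $\ell\ge1$. Finally, set
$k=\dim(\KK\cap\LL)$.

By~\eqref{eq:direct},
$(\KK+\LL)^\perp=\bigoplus_{i=0}^c\YY(\cE_i\setminus\cC)$, so that
\[
  \sum_{i=0}^c\bigl(\delta(\cE_i)-\delta(\cE_i\setminus\cC)\bigr)
  =\dim(\KK+\LL)-\dim\KK=\ell-k.
\]
Moreover, $\beta(\cE_i\setminus\cC)\le\beta(\cE_i)$ for all $i$, and tightness
makes this inequality strict for $i\in\cJ$. It follows that
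\begin{equation}
\label{eq:nudrop}
  \sum_{i=0}^c\nu(\cE_i\setminus\cC)\ge\sum_{i=0}^c\nu(\cE_i)-\ell+k+|\cJ|.
\end{equation}

Next, let $\mathbb{W}\subset\KK$ be the span of the vectors $\vw_i(\vx)$ with
$i\in\rng{1}{c}\setminus\cJ$. The vector $\vw_1(\vz)$ belongs to $\KK\cap\LL$,
but not to $\mathbb{W}$ by~\eqref{eq:choice}. Thus
$\dim(\mathbb{W}\cap\LL)\le k-1$, and the image of $\mathbb{W}$ in $\R^n/\LL$ has
dimension
\begin{equation}
\label{eq:rankdrop}
  r'\ge c-|\cJ|-k+1.
\end{equation}

We apply the induction hypothesis to $\mD/\cC$. The null vector is the
restriction of $\vx$ to $\cE\setminus\cC$, the tight parts are the sets $\cE_i$
with $i\in\rng{1}{c}\setminus\cJ$, and all remaining indices form the part of
index $0$. Together with Lemma~\ref{lem:super}, then with~\eqref{eq:nudrop}
and~\eqref{eq:rankdrop}, this gives
\[
  2(n-\ell)-\pb(\mD/\cC)\ge r'+\sum_{i=0}^c\nu(\cE_i\setminus\cC)
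  \ge c+\sum_{i=0}^c\nu(\cE_i)-(\ell-1).
\]
By~\eqref{eq:contract}, $2n-\pb(\mD)$ exceeds the left-hand side by at least
$\ell-1$. This proves the proposition in dimension $n$ whenever $r>0$.

\paragraph{Suppose now that $r=0$.}
By Lemma~\ref{lem:super}, it suffices to prove that $2n-\pb(\mD)\ge\nu(\cE)$. We
discard the given partition and construct a new one.

Let $\cU\subset\cE$ be inclusion-wise minimal such that
$\beta(\cU)=\beta(\cE)$. In any optimal partition of $\cU$, every nonempty part
$\cS$ has odd $\delta(\cS)$. Otherwise, removing an index from $\cS$ would not
change $\lceil\delta(\cS)/2\rceil$, against the minimality of $\cU$.

Let $\cE_1,\dots,\cE_c$ be an optimal partition of $\cU$ into nonempty sets, and
let $\cE_0=\cE\setminus\cU$. Optimality gives $\delta(\cE_0)=0$ and
$\beta(\cE_i)=(\delta(\cE_i)+1)/2$ for $i\ge1$, while the minimality of $\cU$
shows that $\cE_1,\dots,\cE_c$ are tight. As
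$\dim\KK=n-\sum_i\delta(\cE_i)$, we obtain
\begin{equation}
\label{eq:nuE}
  \nu(\cE)=\dim\KK+\sum_{i=0}^c\nu(\cE_i).
\end{equation}

We check that this partition satisfies~\eqref{eq:hall}. Merging the parts indexed
by a nonempty set $\cI$ cannot produce a better partition of $\cE$, whence
\[
  \delta(\cE_\cI)\le\sum_{i\in\cI\setminus\{0\}}\bigl(\delta(\cE_i)+1\bigr).
\]
If $0\in\cI$, this is~\eqref{eq:hall}. If $0\notin\cI$, equality would make
$\cE_\cI$ a nonempty part with even $\delta$ in an optimal partition of $\cU$. The
inequality is therefore strict, which is again~\eqref{eq:hall}.

By Lemma~\ref{lem:hall}, some null vector has partial sums of indices
$1,\dots,c$ that span $\KK$. If $\KK\ne\{\zero\}$, the first case applies to this
vector, and~\eqref{eq:nuE} gives the result.

If $\KK=\{\zero\}$, then the columns in $\cE_0$ are orthogonal to
$\bigoplus_{i\ge1}\YY(\cE_i)=\R^n$, so they are zero. Choose a circuit $\cC$
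containing the index of a nonzero column, and let
$\ell=\dim\spann(\mD_\cC)\ge1$. Since $\cC$ meets $\cU$ and zero columns do not
affect $\delta$, we have
$\beta(\cE\setminus\cC)=\beta(\cU\setminus\cC)\le\beta(\cE)-1$. The induction
hypothesis with $c=0$ yields $\pb(\mD/\cC)\le n-\ell+\beta(\cE)-1$.
Then~\eqref{eq:contract} gives $\pb(\mD)\le n+\beta(\cE)=2n-\nu(\cE)$.
\end{proof}

We have now established our central result.

\begin{theorem}
\label{th:main}
Every PSS $\mD$ of $\R^n$ satisfies
\[
  2\beta(\mD)\;\le\;\pb(\mD)\;\le\;n+\beta(\mD).
\]
Equivalently, $\nu(\mD)\le 2n-\pb(\mD)\le2\nu(\mD)$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:induction} with $c=0$. For $n\ge1$, a
smallest positive basis in $\mD$ forms an unsigned ear decomposition with a
single ear, by Proposition~\ref{prop:classical}(i). The lower bound thus follows
from Proposition~\ref{prop:ears}.
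\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications to positive bases and digraphs}
\label{sec:apps}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first read Theorem~\ref{th:main} as a structural statement. We then turn to
unsigned ears, for which we give extremal examples and an algorithm.

\subsection{Positive spanning sets without small positive bases}

Combining Theorem~\ref{th:main} with Proposition~\ref{prop:bordered} gives the
following stability version of Steinitz's theorem.

\begin{corollary}
\label{cor:stability}
Let $\mD$ be a PSS of $\R^n$ and let $t\ge0$. If all positive bases of $\R^n$
contained in $\mD$ have size at least $2n-t$, then $\mD$ has a bordered form of
cost at most $t$. Conversely, if $\mD$ has such a form, then they all have size
at least $2n-2t$.
\end{corollary}

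For $t=0$, we recover the classical fact that $\pb(\mD)=2n$ if and only if the
columns of $\mD$ lie on $n$ lines through the origin. For $t=1$, either the
border has one row and every block has at most one row, or there is no border
and at most one block has more than one row, in which case it has two or three.
The positive bases of size $2n-1$ described in~\cite{CKR} are of the first kind.
Note that Corollary~\ref{cor:stability} provides a single form for all the
columns of $\mD$, however many positive bases they contain.

When circuits are short, our bound becomes a min--max formula.

\begin{corollary}
\label{cor:short}
If every circuit of a PSS $\mD$ of $\R^n$ has at most three elements, then
$\pb(\mD)=n+\beta(\mD)$.
\end{corollary}
\begin{proof}
A smallest positive basis in $\mD$ is a union of circuits $\cC_1,\dots,\cC_t$,
each containing an index absent from the previous ones. Their circuit vectors
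are linearly independent, so $t\le\pb(\mD)-n$. The sets
$\cC_i\setminus(\cC_1\cup\dots\cup\cC_{i-1})$ form an unsigned ear decomposition
of weight at most $t$. Hence $\beta(\mD)\le\pb(\mD)-n$ by
Proposition~\ref{prop:ears}, and Theorem~\ref{th:main} gives equality.
\end{proof}

For digraphs, this case reduces to bipartite matching~\cite{KRY96}. For matrices
it includes matching in arbitrary graphs, which accounts for the rounding in
Definition~\ref{def:beta}.

\begin{example}
Let $\mathbf{B}$ be the $0/1$ vertex--edge incidence matrix of a simple graph $H$
on $n$ vertices, none of them isolated. The matrix
$\mD=[\mathbf{I}_n\ \ {-\mathbf{B}}]$ is a PSS whose circuits have three
elements. A set of its columns is a PSS exactly when it contains $\mathbf{I}_n$
and its edges cover all vertices. By Gallai's identity for edge covers and
Corollary~\ref{cor:short}, $\nu(\mD)$ is the matching number of $H$. The
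Tutte--Berge formula states that a bordered form of least cost is then obtained
by taking a set of vertices as the border, and the components of the remaining
graph as the blocks.
\end{example}

\subsection{Unsigned ears and sign changes}

The next result is immediate from Theorem~\ref{th:main} and
Proposition~\ref{prop:ears}, since $\beta$ does not depend on signs.

\begin{corollary}
\label{cor:signs}
Let $\mD$ be a PSS of $\R^n$ with $n\ge1$.
\begin{enumerate}[(i)]
\item If $\mD$ has an unsigned ear decomposition with lengths $q_1,\dots,q_t$,
then $\pb(\mD)\le n+\sum_i\lfloor q_i/2\rfloor$.
\item If a PSS $\mD'$ is obtained by changing the signs of some columns of $\mD$,
then $\pb(\mD')\le n+\pb(\mD)/2<\frac32\pb(\mD)$.
\end{enumerate}
\end{corollary}

For instance, if $\mD$ has $n+1$ columns of which any $n$ are independent, then
it contains a positive basis of size at most $\lceil3n/2\rceil$. Similarly, a
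strongly connected digraph $G=(V,A)$ whose underlying graph is Hamiltonian
satisfies $\pb(G)\le\lfloor3|V|/2\rfloor-1$. We now show that
Corollary~\ref{cor:signs}(i) and Theorem~\ref{th:main} are sharp.

\begin{proposition}
\label{prop:sharp}
\begin{enumerate}[(i)]
\item For all integers $q_1,\dots,q_t\ge2$, there is a network matrix $\mD$ that
is a PSS, has an unsigned ear decomposition with these lengths, and satisfies
$\pb(\mD)=n+\sum_i\lfloor q_i/2\rfloor$, where $n=\sum_i(q_i-1)$.
\item For all integers $n,b$ with $n/2<b\le n$, there are two network matrices
$\mD$ and $\mD'$ that are PSSs of $\R^n$ with splitting number $b$, differ by the
sign of one column, and satisfy $\pb(\mD)=n+b$ and $\pb(\mD')=2b$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $q\ge2$, let $G_q$ be the digraph on $\rng{0}{q-1}$ with
\begin{itemize}
\item the forward arcs $(i,i+1)$ for $i\in\rng{0}{q-2}$,
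\item the backward arcs $(\min\{2j,q-1\},\,2j-2)$ for
$j\in\rng{1}{\lfloor q/2\rfloor}$,
\item one special arc $(0,q-1)$.
\end{itemize}
This digraph is strongly connected. A strongly connected spanning subdigraph
contains every backward arc, because the one with head $2j-2$ is the only arc
entering $\rng{0}{2j-2}$. It also contains the two arcs incident with each odd
vertex $i<q-1$ and, when $q$ is even, an arc entering $q-1$. It therefore has at
least $q-1+\lfloor q/2\rfloor$ arcs. On the other hand, the forward arcs and the
special arc form a Hamiltonian cycle of the underlying graph, which becomes a
directed cycle when the special arc is reversed.

For (i), identify the vertices $0$ of $G_{q_1},\dots,G_{q_t}$. The $t$
Hamiltonian cycles give the required decomposition. A spanning subdigraph is
strongly connected if and only if its restriction to each $G_{q_i}$ is, so
$\pb(\mD)\ge n+\sum_i\lfloor q_i/2\rfloor$. Theorem~\ref{th:main} and
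Proposition~\ref{prop:ears} show that equality holds and that
$\beta(\mD)=\sum_i\lfloor q_i/2\rfloor$.

For (ii), use this construction with $t=2b-n$, $q_1=2(n-b)+2$ and $q_i=2$ for
$i\ge2$, taking the forward arcs as spanning tree. The dimension is $n$, and we
have $\beta(\mD)=b$ and $\pb(\mD)=n+b$. Reversing the special arc of $G_{q_1}$
changes the sign of one column and gives $\pb(\mD')=\sum_iq_i=2b$.
\end{proof}

\subsection{From unsigned ears to a positive basis in polynomial time}

The proof of Theorem~\ref{th:main} relies on optimal partitions, which we do not
know how to compute efficiently. We therefore give a second, constructive proof
of Corollary~\ref{cor:signs}(i). It uses the Sylvester--Gallai
theorem~\cite{BM}: if a finite set of points of a real affine space is not
contained in a line, then some line contains exactly two of its points.

\begin{theorem}
\label{th:algo}
Given a rational PSS $\mD$ of $\R^n$ and an unsigned ear decomposition of weight
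$\omega$, one can find in polynomial time a positive basis of $\R^n$ contained in
$\mD$ and of size at most $n+\omega$.
\end{theorem}
\begin{proof}
For $n\ge1$, we show how to find a circuit $\cC$ and an unsigned ear
decomposition of $\mD/\cC$ of weight less than $\omega$. Iterating, we reach
dimension zero after at most $\omega$ contractions. The contracted circuits then
form a PSS with at most $n+\omega$ columns, from which redundant columns are
removed by linear programming.

We first simplify the last ear $\cP$. Let $\LL_0$ be the span of the earlier
ears. If $\LL_0=\R^n$, delete $\cP$. Otherwise, if a proper subset $\cP'$ of $\cP$
is minimally linearly dependent modulo $\LL_0$, replace $\cP$ by the two ears
$\cP'$ and $\cP\setminus\cP'$. Neither operation increases the weight, and each
can be applied at most $|\cE|$ times. We may thus assume that $\LL_0\ne\R^n$ and
that $\cP$ is minimally dependent modulo $\LL_0$.

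For any circuit $\cC$, removing the indices of $\cC$ from the ears and discarding
empty ears gives an unsigned ear decomposition of $\mD/\cC$. If some ear has even
length, any circuit meeting that ear lowers the weight. Assume from now on that
all lengths are odd, so that $q=|\cP|\ge3$.

\paragraph{Choice of the circuit.}
Take $\vx\in\ker\mD$ supported on the union of the ears, with $x_e\ne0$ for all
$e\in\cP$. The map $\vg\mapsto\sum_{e\in\cP}g_ex_e\vd_e$ from $\R^\cP$ to
$\R^n/\LL_0$ is onto, with kernel $\spann(\one)$. Denote by
$g_{(1)}\le\dots\le g_{(q)}$ the sorted entries of $\vg$, and let
\[
  h(\vg)=g_{(1)}-g_{(2)}+\dots+g_{(q)}-\frac1q\sum_{e\in\cP}g_e.
\]
As $q$ is odd, $h(\vg+\alpha\one)=h(\vg)$ and $h(\alpha\vg)=\alpha h(\vg)$ for all
real $\alpha$, including negative ones. Hence $h$ induces a function on
$\R^n/\LL_0$, and thereby a function $\bar h$ on $\R^n$. This function vanishes on
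$\LL_0$ and satisfies $x_e\bar h(\vd_e)=1-1/q$ for $e\in\cP$.

It follows that the linear form $\vz\mapsto\sum_{e\in\cE}z_e\bar h(\vd_e)$ takes
the value $q-1\ne0$ at $\vx$. Write $\vx$ as a linear combination of circuit
vectors, and select one of them, $\vz$, at which the form is nonzero. Let $\cC$ be
its support. Since $\sum_ez_e\vd_e=\zero$, the function $\bar h$ is not linear on
$\spann(\mD_\cC)$. Consequently, $h$ is not linear on
\[
  \mathbb{G}=\Bigl\{\vg\in\R^\cP:\ \sum_{e\in\cP}g_ex_e\vd_e\in
  \LL_0+\spann(\mD_\cC)\Bigr\}.
\]

\paragraph{Splitting of the last ear.}
Choose a basis $\one,\vg^1,\dots,\vg^r$ of $\mathbb{G}$, and attach to each
$e\in\cP$ the point $\va_e=(g^1_e,\dots,g^r_e)\in\R^r$. The elements of
$\mathbb{G}$ are the vectors $(f(\va_e))_{e\in\cP}$ where $f$ is an affine function
on $\R^r$. Let $\mathcal{O}$ be the set of points occurring an odd number of times
among the $\va_e$, so that $|\mathcal{O}|$ is odd.

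Deleting two equal entries from a sorted list does not change its alternating
sum. The alternating sum in $h$ can therefore be computed from the values of $f$
on $\mathcal{O}$. If $\mathcal{O}$ were contained in a line, every $f$ would be
monotone along that line. As reversing a list of odd length preserves its
alternating sum, $h$ would be linear on $\mathbb{G}$, which it is not. By the
Sylvester--Gallai theorem, some line $\Lambda$ thus contains exactly two points
$\va,\va'$ of $\mathcal{O}$. The three sets
\[
  \cP'=\{e:\va_e\notin\Lambda\},\qquad
  \cP''=\{e:\va_e\in\Lambda\setminus\{\va\}\},\qquad
  \cP'''=\{e:\va_e=\va\}
\]
partition $\cP$, and all have odd size.

Taken in this order, these sets satisfy Definition~\ref{def:ears}(ii) modulo
$\LL_0+\spann(\mD_\cC)$. For $\cP'$, use an affine function vanishing on $\Lambda$
and at no $\va_e$ outside $\Lambda$. For $\cP''$, use one that vanishes at $\va$ but
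not at $\va'$. For $\cP'''$, use the constant $1$. The three sets contribute
$(q-3)/2$ to the weight, whereas $\cP$ contributed $(q-1)/2$. Substituting them for
$\cP$ and removing the indices of $\cC$ gives the desired decomposition of
$\mD/\cC$.

Each iteration only requires sorting, enumerating pairs of points, and solving
linear systems and linear programs. All quotients are taken by spans of columns of
the original matrix, so the numbers involved have polynomial size.
\end{proof}

For a strongly connected digraph $G$, let $\varphi(G)$ be the least number of ears
of even length in an ear decomposition of its underlying graph.
Frank~\cite{Frank} proved that, in any $2$-edge-connected graph, a decomposition
attaining this minimum can be found in polynomial time.

\begin{corollary}
\label{cor:digraph}
Let $G=(V,A)$ be a strongly connected digraph with $|V|\ge2$, and let $m_2$ be the
least number of edges in a $2$-edge-connected spanning subgraph of its underlying
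graph. One can find in polynomial time a strongly connected spanning subdigraph of
$G$ whose number of arcs is at most
\[
  \frac{3(|V|-1)+\varphi(G)}{2}\;\le\;|V|-1+\frac{m_2}{2}
  \;\le\;|V|-1+\frac{\pb(G)}{2}.
\]
\end{corollary}
\begin{proof}
The lengths in an ear decomposition of the underlying graph satisfy
$\sum_i(q_i-1)=|V|-1$. If $\varphi$ of them are even, the weight is
$(|V|-1+\varphi)/2$. We apply Theorem~\ref{th:algo} to Frank's decomposition. The
first inequality amounts to $m_2\ge|V|-1+\varphi(G)$, as observed in~\cite{CSS}: a
spanning $2$-edge-connected subgraph with $m_2$ edges has a decomposition into
$m_2-|V|+1$ ears, and the other edges can be appended as ears of length one. The
second inequality holds because a strongly connected digraph has a
$2$-edge-connected underlying graph.
\end{proof}

\begin{remark}
Since $\pb(G)\ge|V|$, the guarantee of Corollary~\ref{cor:digraph} implies the
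approximation ratio $3/2$ of~\cite{Vetta,BDK}, and it is always smaller than the
bound $\pb(G)+|V|/2$ of Hajiaghayi and Yun~\cite[Lemma 4.1]{HY}. It is also smaller
than their main guarantee $(3/2-2^{-300})\pb(G)$ once
$\pb(G)\ge(1+2^{-299})|V|$. It does not improve their worst-case ratio.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have shown that the columns of a PSS, known up to sign, determine within a
factor two how far its smallest positive basis falls below Steinitz's bound. No
sign-invariant quantity can do better, since one sign change can double this
distance. Our results also determine the largest number of directed ears that may
be needed to replace undirected ears of given lengths.

Two questions remain open. We do not know whether the splitting number, or a
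positive basis of size at most $n+\beta(\mD)$, can be computed in polynomial time
for every rational PSS. In addition, Theorem~\ref{th:main} can be stated for
totally cyclic oriented matroids, whereas our proof uses partial sums and only
covers the realizable case.

\end{document}
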